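\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Per}{\mathcal{E}}
\newcommand{\po}{{\pi^\circ}}
\newcommand{\paradot}[1]{\par\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A Short Proof that Optimistic Agents\\ are Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sunehag and Hutter that optimistic
agents are asymptotically optimal for finite and compact classes of general
environments. It rests on a one-step Bellman inequality and needs neither
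merging of opinions nor a covering argument. The same inequality gives the
error bound for deterministic classes.
\end{abstract}

\section{Introduction}

Can an agent learn to act optimally if all it knows is that its environment
belongs to a given class, whose members may depend on the past in any way?
Sunehag and Hutter \cite{SH12} show that optimism is enough when the class is
finite, and also, under further conditions, when it is compact. Their agent
discards the environments that explain the history badly and acts as if the
most rewarding of the others were true. Their main result, Theorems 4 and 14
of the arXiv version, says that the gap between the agent's value and the
optimal value tends to zero, with a stated probability.

We prove this result for the same agents, under the same hypotheses and with
the same probabilities. Let $D_t$ be the amount by which the value that the
agent hopes for exceeds the value that it really has, and let $\g<1$ be the
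discount factor. Looking one step ahead bounds $D_t$ by $\g$ times the
expected $D_{t+1}$, up to one error for mispredicting the next percept and one
for changing hypothesis. Both errors vanish, because the current hypothesis is
eventually close to one that is never discarded. Hence
$\limsup D_t\leq\g\limsup D_t$, and the theorem follows.

\paradot{Related work}
For finite stochastic classes, \cite{SH12} starts from the generalization in
\cite{Hut09} of the merging theorem of \cite{BD62}, which compares predictions
of the whole infinite future. It deduces that the values of the surviving
environments approach each other, and then applies a lemma that turns
uniformly close values into near-optimality (Lemma 9, not proved in the arXiv
version). For compact classes it adds the Arzel\`a--Ascoli theorem, a finite
cover, uniform exclusion and uniform merging. We use none of these steps. We
do keep, and reprove, its bound on the probability of discarding the true
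environment and its time-consistency argument.

\cite{SH15} develops these agents further. As we recall it (we have not
rechecked the full text), it also argues through merging, and obtains the
near-optimality lemma from an auxiliary environment that follows the current
optimistic hypothesis. Our Lemma \ref{lem:step} can be read as a single step
of such a comparison. Inequalities of this kind are standard for Markov
decision processes \cite{KS02,JOA10}, and \cite{KL26} unrolls a related one,
combined with merging, for a model-free agent in general environments. Our
Lemma \ref{lem:limsup} is the one-sided form of Hunt's lemma, a tool that also
appears in \cite{BD62}. What we contribute is the observation that these two
elementary facts reduce the theorem to a check along the observed history.
Guarantees for other agents include sample-complexity bounds for finite and
compact classes \cite{LHS13} and asymptotic optimality of randomized agents
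for countable classes \cite{LLOH16,CCH19}.

\paradot{Background}
Actions come from a finite set $\Act$ and percepts from a finite set $\Per$.
A percept $e$ consists of an observation and a reward $r(e)\in[0,1]$. A
history is a string $h_t=a_1e_1\dots a_te_t$, and a policy $\pi$ maps
histories to actions. An environment $\nu$ specifies a distribution
$\nu(\cdot|h,a)$ on $\Per$ for every history $h$ and action $a$. Its
likelihood is $\nu(h_t):=\prod_{i\leq t}\nu(e_i|h_{i-1},a_i)$.

Fix $\g\in(0,1)$. The value $V^\pi_\nu(h_t)$ is the expectation of
$(1-\g)\sum_{k\geq0}\g^k r(e_{t+1+k})$ when $\pi$ is run in $\nu$ from $h_t$.
The factor $1-\g$, absent in \cite{SH12}, puts all values in $[0,1]$.
Splitting off the first step gives, with $a=\pi(h)$,
\begin{equation}\label{eq:bellman}
  V^\pi_\nu(h)\;=\;\sum_e\nu(e|h,a)\,\big[(1-\g)r(e)+\g V^\pi_\nu(hae)\big].
\end{equation}

All our agents are instances of Algorithm \ref{alg}. They differ only in the
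sets $\Cand_t\subseteq\M$ of candidates, where $\M$ is the given class. Ties
may be broken by any rule that depends on the history, and the pair is
arbitrary if $\Cand_t$ is empty. For finite nonempty $\Cand_t$ the maximum
exists, since values are continuous on the compact product space of policies.

\begin{algorithm}[ht]
\caption{Optimistic agent $\po$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Determine the candidates $\Cand_t$ from $h_t$
\STATE Choose $(\pi_t,\nu_t)$ maximizing $V^\pi_\nu(h_t)$ over all policies
       $\pi$ and all $\nu\in\Cand_t$
\STATE Play $a_{t+1}=\pi_t(h_t)$ and receive $e_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $\mu\in\M$ is the true environment, $P$ is the law of the history
when $\po$ runs in $\mu$, and $\E_t$ is expectation given $h_t$. The
optimality gap is
\[
  \Delta_t\;:=\;\max_\pi V^\pi_\mu(h_t)-V^\po_\mu(h_t)\;\geq\;0 .
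\]
We quote two textbook facts \cite{Vil39,Wil91}.
\begin{itemize}
\item[(A)] A nonnegative supermartingale $L_t$ with $L_0=1$ has a finite limit
  almost surely, and $P(\sup_t L_t\geq 1/z)\leq z$ for $z>0$ (Doob, Ville).
\item[(B)] If $S$ is a bounded measurable function of the infinite history,
  then $\E_tS\to S$ almost surely (L\'evy).
\end{itemize}

\paradot{Outline}
Section \ref{sec:det} proves the one-step inequality and applies it to
deterministic classes. Sections \ref{sec:sto} and \ref{sec:com} prove the main
result for finite and for compact stochastic classes. From Section
\ref{sec:det} they need only Lemma \ref{lem:step} and the paragraph that
introduces it.

\section{Finite Classes of Deterministic Environments}\label{sec:det}

For deterministic environments the candidates are those not yet contradicted,
$\M_t:=\{\nu\in\M:\nu(h_t)=1\}$. The following covers Theorems 1 and 3 of
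\cite{SH12}.

\begin{theorem}[Optimality and error bound, deterministic class]\label{thm:det}
Let $\M$ be a finite class of deterministic environments and
$\Cand_t=\M_t$. Then $\Delta_t=0$ for all large $t$. For $0<\eps<1$, there are
at most $(|\M|-1)\lceil\log\eps/\log\g\rceil$ times $t$ with $\Delta_t>\eps$.
\end{theorem}

The next definitions and lemma apply to arbitrary classes and candidate sets.
Write $p_t:=\mu(\cdot|h_t,a_{t+1})$ and $q_t:=\nu_t(\cdot|h_t,a_{t+1})$ for
the true and the predicted law of the next percept. With $u^+:=\max\{u,0\}$,
let
\begin{align*}
  D_t&:=V^{\pi_t}_{\nu_t}(h_t)-V^\po_\mu(h_t)
     &&\text{(overestimate)},\\
  \delta_t&:=\textstyle\sum_e(p_t(e)-q_t(e))^+=\sum_e(q_t(e)-p_t(e))^+
     &&\text{(prediction error)},\\
  s_t&:=\big(V^{\pi_t}_{\nu_t}(h_{t+1})-V^{\pi_{t+1}}_{\nu_{t+1}}(h_{t+1})\big)^+
     &&\text{(switching loss)}.
\end{align*}
All three lie in $[-1,1]$. By optimism, $\Delta_t\leq D_t$ if
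$\mu\in\Cand_t$, and $s_t=0$ if $\nu_t\in\Cand_{t+1}$.

\begin{lemma}[One-step inequality]\label{lem:step}
$D_t\leq\delta_t+\g\,\E_t[D_{t+1}+s_t]$.
\end{lemma}

\begin{proof}
Both $\pi_t$ and $\po$ play $a_{t+1}$ at $h_t$. The bracket in
\eqref{eq:bellman} lies in $[0,1]$, so its mean under $q_t$ exceeds its mean
under $p_t$ by at most $\delta_t$. Thus
\begin{align*}
  V^{\pi_t}_{\nu_t}(h_t)
   &\leq\E_t\big[(1-\g)r(e_{t+1})+\g V^{\pi_t}_{\nu_t}(h_{t+1})\big]+\delta_t,\\
  V^\po_\mu(h_t)
   &=\E_t\big[(1-\g)r(e_{t+1})+\g V^\po_\mu(h_{t+1})\big].
\end{align*}
Subtract, and use
$V^{\pi_t}_{\nu_t}(h_{t+1})-V^\po_\mu(h_{t+1})\leq D_{t+1}+s_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Call $t$ a refutation if $\nu_t\notin\M_{t+1}$. Since $\mu$ is never removed,
there are at most $|\M|-1$ refutations. At all other times $\delta_t=s_t=0$,
so $D_t\leq\g D_{t+1}$. If none of $t,\dots,t+k-1$ is a refutation, it follows
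that $\Delta_t\leq D_t\leq\g^k$. Let $k\to\infty$ for the first claim and take
$k=\lceil\log\eps/\log\g\rceil$ for the second.
\end{proof}

The conservative agent of \cite[Algorithm 1]{SH12} keeps its pair until it is
refuted. As observed there, this is just a way of breaking ties. Indeed, let
$\nu_t,\nu\in\M_{t+1}$ and let $\pi$ be any policy. We can set
$\pi(h_t)=a_{t+1}$ without affecting values at $h_{t+1}$, and then
$V^\pi_\nu(h_t)=(1-\g)r(e_{t+1})+\g V^\pi_\nu(h_{t+1})$. So a pair that beats
$(\pi_t,\nu_t)$ at $h_{t+1}$ would already have beaten it at $h_t$.

For the error bound in the units of \cite{SH12}, replace $\eps$ by
$(1-\g)\eps$. The bound there treats the horizon as an integer. Some rounding
is necessary: if the first action decides between reward $1$ forever and
reward $0$ forever, in opposite ways in two environments, then $\Delta_0=1$ in
one of them, whereas the unrounded bound tends to $0$ as $\eps\to1$.

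\section{Stochastic Environments}\label{sec:sto}

In \cite[Algorithm 2]{SH12}, a likelihood test with threshold $z\in(0,1)$
takes the place of contradiction. From now on $\M_0:=\M$,
\begin{equation}\label{eq:test}
  \M_t\;:=\;\Big\{\nu\in\M_{t-1}:\ \nu(h_t)\geq z\max_{\nu'\in\M}\nu'(h_t)\Big\},
\end{equation}
and $\M_\infty:=\bigcap_t\M_t$. We write $L_t(\nu):=\nu(h_t)/\mu(h_t)$, which
is almost surely well defined.

\begin{theorem}[Optimality, finite stochastic class]\label{thm:fin}
Let $\M$ be finite and $\Cand_t=\M_t$. Then $\Delta_t\to0$ with probability at
least $1-z(|\M|-1)$.
\end{theorem}

Lemma \ref{lem:step} averages over all possible next percepts, while the test
sees only those that occur. The following known fact connects the two.

\begin{lemma}[Conditioning does not raise the limsup]\label{lem:limsup}
If $X_t$ are uniformly bounded measurable functions of the infinite history,
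then almost surely $\limsup_t\E_tX_t\leq\limsup_tX_t$.
\end{lemma}

\begin{proof}
Let $S_n:=\sup_{t\geq n}X_t$. For $t\geq n$ we have $\E_tX_t\leq\E_tS_n$, and
the right side tends to $S_n$ by (B). Now let $n\to\infty$.
\end{proof}

Let $x_t:=|p_t(e_{t+1})-q_t(e_{t+1})|$ be the prediction error on the percept
that occurs.

\begin{lemma}[The observed history suffices]\label{lem:path}
For any class and candidate sets, the following holds almost surely. If
$\mu\in\Cand_t$ for all $t$, $x_t\to0$ and $s_t\to0$, then $\Delta_t\to0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:limsup} to $x_t$ and to $D_{t+1}+s_t$. Fix a history
outside the two null sets on which the three conditions hold. Since
$(p_t(e)-q_t(e))^+\leq p_t(e)$, every percept $e$ satisfies
\[
  \big((p_t(e)-q_t(e))^+\big)^2
  \;\leq\;p_t(e)\,|p_t(e)-q_t(e)|\;\leq\;\E_tx_t\;\to\;0 .
\]
As $\Per$ is finite, $\delta_t\to0$. Lemma \ref{lem:step} now gives
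\[
  \limsup_tD_t\;\leq\;\g\limsup_t\E_t[D_{t+1}+s_t]\;\leq\;\g\limsup_tD_t .
\]
Since $D_t$ is bounded and $\g<1$, we get $\limsup_tD_t\leq0$. Finally,
$0\leq\Delta_t\leq D_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fin}]
Each $L_t(\nu)$ is a nonnegative supermartingale starting at $1$, because
$\E_tL_{t+1}(\nu)=L_t(\nu)\sum_{e:p_t(e)>0}\nu(e|h_t,a_{t+1})$. The test
removes $\mu$ only if $L_t(\nu)>1/z$ for some $t$ and some $\nu\neq\mu$. So by
(A), with probability at least $1-z(|\M|-1)$, we have $\mu\in\M_\infty$ and
every $L_t(\nu)$ has a finite limit. Fix such a history.

If $\nu\in\M_\infty$, then $L_t(\nu)\geq z$ for all $t$ by \eqref{eq:test},
and therefore
\begin{equation}\label{eq:ratio}
  \big|\nu(e_{t+1}|h_t,a_{t+1})-p_t(e_{t+1})\big|
  \;=\;p_t(e_{t+1})\,\frac{|L_{t+1}(\nu)-L_t(\nu)|}{L_t(\nu)}\;\to\;0 .
\end{equation}
The finite sets $\M_t$ decrease, so $\nu_t\in\M_\infty$ for all large $t$.
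Hence $s_t=0$ for all large $t$, and $x_t\to0$ by \eqref{eq:ratio} for the
finitely many members of $\M_\infty$. Apply Lemma \ref{lem:path}.
\end{proof}

\section{Compact Classes}\label{sec:com}

Let $\nu(\cdot|h,\pi)$ be the law of the future percepts when $\pi$ is run in
$\nu$ from $h$. As in \cite{SH12}, compactness refers to the metric
\[
  \tilde d(\nu,\nu')\;:=\;\sup_{h,\pi,A}\big|\nu(A|h,\pi)-\nu'(A|h,\pi)\big| ,
\]
where $A$ ranges over events. One-step probabilities and values are both
expectations of $[0,1]$-valued functions of the future percepts, so
\begin{equation}\label{eq:lip}
  |\nu(e|h,a)-\nu'(e|h,a)|\leq\tilde d(\nu,\nu'),\qquad
  |V^\pi_\nu(h)-V^\pi_{\nu'}(h)|\leq\tilde d(\nu,\nu') .
\end{equation}
The agent of \cite[Algorithm 3]{SH12} computes $\M_t$ by \eqref{eq:test} as
before, but maximizes over a neighborhood of it. The next two definitions are
from that paper.

\begin{definition}[Confidence radius]
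For radii $\rho_t=\rho_t(h_t)\geq0$, let
\[
  \tilde\M_t\;:=\;\{\nu\in\M:\ \tilde d(\nu,\nu')\leq\rho_t
  \text{ for some }\nu'\in\M_t\}.
\]
The radii form a $p$-confidence radius sequence if $\rho_t\to0$ almost surely
and $P(\mu\in\tilde\M_t\text{ for all }t)\geq p$.
\end{definition}

\begin{definition}[Radon--Nikodym differentiability]
$\M$ is RN-differentiable with respect to $\po$ if, outside a single $P$-null
set, $L_t(\nu)$ has a finite limit for every $\nu\in\M$.
\end{definition}

By \eqref{eq:lip}, likelihoods are continuous in $\nu$, so each $\M_t$ is
closed in $\M$. If $\M$ is compact then so is $\tilde\M_t$, and the maxima in
\eqref{eq:test} and Algorithm \ref{alg} exist.

\begin{theorem}[Optimality, compact stochastic class]\label{thm:com}
Let $\M$ be compact and RN-differentiable with respect to $\po$, where
$\Cand_t=\tilde\M_t$ for a $p$-confidence radius sequence. Then
$\Delta_t\to0$ with probability at least $p$.
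\end{theorem}

\begin{proof}
With probability at least $p$, we have $\mu\in\tilde\M_t$ for all $t$,
$\rho_t\to0$, and every $L_t(\nu)$ has a finite limit. Fix such a history. By
Lemma \ref{lem:path} it suffices to show that $x_t+s_t\to0$.

If not, compactness gives a sequence of times along which $x_t+s_t$ stays
bounded away from $0$ and $\nu_t$ converges to some $\nu\in\M$. For $t\geq n$,
the environment $\nu_t$ is within $\rho_t$ of $\M_t\subseteq\M_n$. Since
$\M_n$ is closed, $\nu\in\M_n$ for every $n$. Thus $\nu\in\M_\infty$, so $\nu$
is always a candidate and satisfies \eqref{eq:ratio}. By optimism,
$V^{\pi_{t+1}}_{\nu_{t+1}}(h_{t+1})\geq V^{\pi_t}_\nu(h_{t+1})$, and
\eqref{eq:lip} gives
\[
  s_t\leq\tilde d(\nu_t,\nu),\qquad
  x_t\leq\tilde d(\nu_t,\nu)+\big|\nu(e_{t+1}|h_t,a_{t+1})-p_t(e_{t+1})\big| .
\]
Both bounds tend to $0$ along the sequence, a contradiction.
\end{proof}

\begin{remark}
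The theorem also holds if RN-differentiability is read as allowing infinite
limits. On the histories considered, $\mu$ is within $\rho_t$ of $\M_t$, so
the same closedness argument gives $\mu\in\M_\infty$. Then \eqref{eq:test}
forces $L_t(\nu)\leq1/z$ for all $t$ and all $\nu\in\M$.
\end{remark}

\section{Conclusions}

The optimality theorems of \cite{SH12} all follow from one inequality for the
agent's overestimate of its own value. For deterministic classes we iterate
it, and for stochastic classes we take its limit superior. The latter requires
only that the prediction error and the switching loss vanish along the
observed history, so passing from finite to compact classes costs one
convergent subsequence. Like the original, the stochastic argument gives no
rate of convergence.

\end{document}
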